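# How Short Can a Non-Acyclic GFlowNet on Permutations Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow regularization shortens the trajectories of a non-acyclic GFlowNet at the cost of sampling accuracy. We ask how much of this trade-off is forced by the environment, and answer the question for the permutation benchmark of Morozov et al. (2025). There, a uniform permutation of $n$ elements is edited by adjacent swaps and a circular shift, and the reward depends on the number of fixed points. The smallest expected trajectory length at total variation error $\varepsilon$ follows an explicit arctangent law for $1/n\ll\varepsilon\ll1$. Below $\varepsilon\asymp1/n$ it rises once more, and exact sampling has length $(|a|+|b|/8+o(1))\sqrt{\pi n/8}$. Here $a$ and $b$ depend only on the first two moments of the limiting target number of fixed points. We also solve the benchmark without the shift for every $n$, and show that its sample-based metrics can be matched exactly with bounded expected length.

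## 1 Introduction

Generative Flow Networks (GFlowNets; Bengio et al., 2021) sample an object by following a learned policy through a graph. Brunswic et al. (2024) extended them to graphs with cycles, with Cayley graphs as a main example. On such graphs, samplers of the same distribution can have very different running times. Morozov et al. (2025) identified the expected trajectory length with the normalized total flow and used a flow penalty to reduce it. In their permutation experiments, a stronger penalty gives shorter trajectories and a less accurate sampler.

These experiments do not tell us how short the trajectories could be at a given accuracy. Later work showed that minimum flows follow shortest paths (Morozov et al., 2026) and, when the initial distribution is fixed, solve an optimal transport problem (Maksimov et al., 2026). This gives a linear program on $n!$ states. Maksimov et al. report solver values for $n=4$ and $n=8$ and describe larger cases as intractable. To our knowledge, even the order of growth of the optimum was unknown.

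The closest probabilistic work concerns *extra head schemes*, which shift an i.i.d. sequence so as to bias its entry at the origin (Liggett, 2002; Holroyd & Peres, 2005). The square-root scale comes from that literature, and Mörters & Redl (2016) study optimal shifts for concave costs. Those schemes can only shift the configuration. A GFlowNet can also edit it, and the edits determine both the constants below and the presence of a second regime.

Our contributions are the following. For the reward $\theta^{\#\text{fixed points}}$, the constants are $a=\theta-1$ and $b=(\theta-1)^2$.

1. For $a\ne0$ and $1/n\ll\varepsilon\ll1$, we show that the optimal expected length is asymptotic to
$$|a|\sqrt{\frac n{2\pi}}\,\arctan\frac{|a|}{\varepsilon\sqrt{2\pi n}}.$$
2. For $\varepsilon\ll1/n$, including exact sampling, we show that it is $(|a|+|b|/8+o(1))\sqrt{\pi n/8}$. When $b\neq0$, this exceeds the value obtained by setting $\varepsilon=0$ in the first formula.
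3. For $\theta\ge1$, we compute the optimum without the shift exactly. It is linear in $n$.
4. We construct samplers of bounded expected length whose number of fixed points has exactly the target law.

## 2 Background

### 2.1 Non-Acyclic GFlowNets

An environment is a finite directed graph with a source $s_0$ and a sink $s_f$. A forward policy, positive on all edges, generates a trajectory $s_0\to s_1\to\dots\to s_{n_\tau}\to s_f$ and outputs $s_{n_\tau}$.

We use two facts from Morozov et al. (2025, Propositions 3.7, 3.8, 3.10 and 3.12). First, a positive edge function $\mathcal F$ with equal inflow and outflow at each internal state is the flow of a forward policy, whose output law is proportional to $\mathcal F(\cdot\to s_f)$. Second, this policy satisfies
$$\mathbb E[n_\tau]=\frac1{\mathcal F(s_f)}\sum_{s\ne s_0,s_f}\mathcal F(s).\tag{1}$$

### 2.2 The Permutation Environment

The internal states are the permutations $\sigma$ of $\{1,\dots,n\}$, $n\ge3$. We identify $\{1,\dots,n\}$ with $\mathbb Z_n$. Let $\sigma^i$ be $\sigma$ with the entries at positions $i$ and $i+1$ exchanged, and let $(\rho\sigma)(p)=\sigma(p-1)$.

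The *moves* are the swaps $\sigma\to\sigma^i$ for $1\le i<n$ and the shift $\sigma\to\rho\sigma$. The wrap-around swap $\sigma^0$ and the inverse shift are not moves. Every state is terminal. As in the experiments of Morozov et al. (2025) with a trainable backward policy, the first state $s_1$ has the uniform law $u$.

Let $N_0(\sigma)$ be the number of fixed points. The target is $\mu(\sigma)\propto g(N_0(\sigma))$, where $g$ does not depend on $n$ and $0<g(k)\le A^{k+1}$ for some $A$. The benchmark has $g(k)=\theta^k$ with $\theta=e^{1/2}$.

For functions of a permutation, $\mathbb E$ and $\|\cdot\|_q$ refer to $u$. We write $\nabla_if(\sigma)=f(\sigma^i)-f(\sigma)$. Constants $C$ may depend on $g$ but never on $n$.

## 3 Theory of Trajectory Length on Permutations

### 3.1 Accuracy and Length

**Definition 3.1.** $L_n(\varepsilon)$ is the infimum of $\mathbb E[n_\tau]$ over forward policies with $s_1\sim u$ whose output law is within total variation distance $\varepsilon$ of $\mu$.

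Let $\mathrm{Lip}_T$ be the set of functions $f$ that increase by at most $1$ along every move and satisfy $\max f-\min f\le T$. Put
$$V_n(T)=\sup_{f\in\mathrm{Lip}_T}\big(\mathbb E_\mu f-\mathbb Ef\big).$$

**Proposition 3.2.** $L_n(\varepsilon)=1+\sup_{T\ge0}\big(V_n(T)-\varepsilon T\big)$.

This is the transport formulation of Maksimov et al. (2026), combined with standard duality for the error constraint. Appendix A.1 gives the proof, and shows that policies with memory cannot do better.

### 3.2 Displacements and Heights

The *displacement* at position $p$ is $d_p=\sigma(p)-p\in\mathbb Z_n$. Let $N_x=\#\{p:d_p=x\}$. Since $\sum_xN_x=n$, there is a *height function* $H:\mathbb Z_n\to\mathbb Z$, unique up to an additive constant, with
$$H(x+1)-H(x)=N_x-1.$$
Under $u$, it resembles $\sqrt n$ times a Brownian bridge.

The two kinds of moves act on $H$ very differently. The shift translates it, because $N_x(\rho\sigma)=N_{x+1}(\sigma)$. For a swap, put
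$$x_i=\sigma(i)-i=d_i,\qquad y_i=\sigma(i+1)-i=d_{i+1}+1.$$
Passing to $\sigma^i$ replaces the displacements $x_i,\,y_i-1$ by $x_i-1,\,y_i$. Its effect is therefore
$$H(x_i)\mapsto H(x_i)+1,\qquad H(y_i)\mapsto H(y_i)-1,\tag{2}$$
after which $x_i$ and $y_i$ have exchanged values.

### 3.3 Decomposing the Reward

Let $P$ be Poisson with mean $1$, and scale $g$ so that $g(P)$ has mean $1$. Since $\mathbb P(N_0=k)\le1/k!$, dominated convergence gives $z_n:=\mathbb Eg(N_0)\to1$. Under $\mu$, the count $N_0$ converges to a variable $X$ with $\mathbb P(X=k)=e^{-1}g(k)/k!$. Define
$$a=\mathbb E[X]-1,\qquad b=\mathbb E[X^2-3X+1].$$

We use the Charlier polynomials $\varphi_k$, normalized by $e^{-z}(1+z)^m=\sum_k\varphi_k(m)z^k$. In particular,
$$\varphi_1(m)=m-1,\qquad\varphi_2(m)=\tfrac12(m^2-3m+1).$$
They form an orthogonal basis for the law of $P$. Thus $g=\sum_kc_k\varphi_k$ pointwise, where $c_k=k!\,\mathbb E[g(P)\varphi_k(P)]=\mathbb E[\Delta^kg(P)]$ and $\Delta$ is the forward difference. We have $c_1=a$, $c_2=b$ and $|c_k|\le C(1+A)^k$.

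Writing $\varphi_k$ for $\varphi_k(N_0)$, we obtain
$$\mathbb E_\mu f=\frac1{z_n}\sum_{k\ge1}c_k\,\mathbb E[f\varphi_k]\qquad\text{when }\mathbb Ef=0.\tag{3}$$
Note that $\mathbb E\varphi_1=\mathbb E\varphi_2=0$.

Three lemmas evaluate the terms of (3). The first says that swaps produce the nonlinear terms cheaply.

**Lemma 3.3.** Suppose $\mathbb Ef=0$ and $|\nabla_if|\le1$ for $1\le i<n$. For every $K\ge1$,
$$|\mathbb E[f\varphi_k]|\le C_KK^{-k}(1+\|f\|_2)^{1/3}\quad(k\ge2),$$
$$|\mathbb E[f\varphi_k]|\le C_KK^{-k}\log n\quad(k\ge3).$$

The proof is in Appendix A.3. Replacing a local observable by its linear and quadratic parts is the idea behind the Boltzmann–Gibbs principles for particle systems (Brox & Rost, 1984; Gonçalves & Jara, 2014). Lemma 3.3 is an analogue for transport cost.

The linear term is paid for by shifts. Define
$$\Psi_n(T)=\frac1{\sqrt{2\pi}}\int_0^{\min(T,n)}\sqrt{\frac1s-\frac1n}\,ds.$$
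Then $\Psi_n(T)\asymp\sqrt{\min(T,n)}$ and $\Psi_n(n)=\sqrt{\pi n/8}$.

**Lemma 3.4.** Let $\varsigma\in\{-1,1\}$. As the integer $T\to\infty$, the following hold uniformly in $n\ge T$.

1. Every $f\in\mathrm{Lip}_T$ satisfies $\varsigma\,\mathbb E[f\varphi_1]\le(1+o(1))\Psi_n(T)$. The bound with $T=n$ holds for all $f\in\mathrm{Lip}_\infty$.
2. Some $f\in\mathrm{Lip}_T$ satisfies $|\nabla_if|\le3T^{-1/4}$ for all $i$ and $\varsigma\,\mathbb E[f\varphi_1]\ge(1-o(1))\Psi_n(T)$.

The proof is in Appendix A.4. By Lemma 3.3, the quadratic term contributes at order $\sqrt n$ only for functions of size at least of order $n^{3/2}$. Such functions exist, and their contribution can be computed.

**Lemma 3.5.** As $n\to\infty$:

1. Every $f\in\mathrm{Lip}_\infty$ satisfies $|\mathbb E[f\varphi_2]|\le(1+o(1))\sqrt{\pi n/512}$.
2. For each fixed $M\ge1$, some shift-invariant $f\in\mathrm{Lip}_{Mn^{3/2}}$ satisfies
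$$\mathbb E[f\varphi_2]\ge\big(\sqrt{\pi/512}-CM^{-1/3}-o(1)\big)\sqrt n.$$

The proof is in Appendix A.5.

### 3.4 The Optimal Length

**Theorem 3.6 (arctangent law).** Let $a\ne0$. If $\varepsilon=\varepsilon_n\to0$ and $n\varepsilon\to\infty$, then
$$L_n(\varepsilon)=(1+o(1))\,|a|\sqrt{\frac n{2\pi}}\,\arctan\frac{|a|}{\varepsilon\sqrt{2\pi n}}.$$

*Proof.* Apply (3), Lemma 3.4, and Lemma 3.3 with $K=2(1+A)$. For each $\eta\in(0,1)$ and all large $n$, they give
$$\big|V_n(T)-|a|\Psi_n(T)\big|\le\eta\Psi_n(T)+CT^{1/3}+C_\eta\qquad\text{for all }T\ge0.\tag{4}$$
Here bounded $T$ is absorbed by $C_\eta$, and noninteger $T$ is handled by monotonicity.

For $T=n\sin^2\vartheta$ we have $\Psi_n(T)=\sqrt{n/(2\pi)}\,(\vartheta+\sin\vartheta\cos\vartheta)$. For $\alpha>0$, the concave function $\alpha\Psi_n(T)-\varepsilon T$ is maximal when $\tan\vartheta=\alpha/(\varepsilon\sqrt{2\pi n})$. Its maximum is
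$$\Phi(\alpha,\varepsilon)=\alpha\sqrt{\frac n{2\pi}}\,\arctan\frac\alpha{\varepsilon\sqrt{2\pi n}}.$$
For $\alpha=|a|$, the maximizer $T^*$ satisfies
$$\sqrt{T^*}\asymp\Phi(|a|,\varepsilon)\asymp\min(\sqrt n,1/\varepsilon)\to\infty.$$
Taking $T=T^*$ in Proposition 3.2 and (4), and then letting $\eta\to0$, proves the lower bound.

For the upper bound, use $CT^{1/3}-\eta\varepsilon T\le C_\eta\varepsilon^{-1/2}$ to obtain
$$L_n(\varepsilon)\le\Phi\big(|a|+\eta,(1-\eta)\varepsilon\big)+C_\eta\varepsilon^{-1/2}.$$
The hypotheses give $\varepsilon^{-1/2}=o(\min(\sqrt n,1/\varepsilon))$. By concavity of $\arctan$, the first term is at most $(1+\eta/|a|)^2(1-\eta)^{-1}\Phi(|a|,\varepsilon)$. Let $\eta\to0$. ∎

**Theorem 3.7 (exact sampling).** If $n\varepsilon_n\to0$, and in particular if $\varepsilon_n=0$, then
$$L_n(\varepsilon_n)=\Big(|a|+\frac{|b|}8+o(1)\Big)\sqrt{\frac{\pi n}8}.$$

*Proof.* Proposition 3.2 gives $L_n(\varepsilon_n)\le1+V_n(\infty)$. The upper bound then follows from (3), the first parts of Lemmas 3.4 and 3.5, and the second estimate of Lemma 3.3.

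For the lower bound, take $f_1$ from Lemma 3.4 with $T=n$ and $\varsigma a=|a|$. Take $f_2$ from Lemma 3.5, and set
$$f=f_1+\operatorname{sign}(b)(1-3n^{-1/4})f_2.$$
A shift leaves $f_2$ unchanged, and a swap changes $f_1$ by at most $3n^{-1/4}$. Hence $f\in\mathrm{Lip}_T$ with $T=n+Mn^{3/2}$, and $\varepsilon_nT=o(\sqrt n)$.

We have $\mathbb E[f_2\varphi_1]=0$, because $\varphi_1$ sums to zero over each orbit of $\rho$. By Lemma 3.3, $\mathbb E[f_1\varphi_2]=O(n^{1/3})$, and the terms with $k\ge3$ in (3), applied to $f-\mathbb Ef$, total $O(\log n)$. Therefore
$$\liminf_n\frac{L_n(\varepsilon_n)}{\sqrt n}\ge|a|\sqrt{\pi/8}+|b|\big(\sqrt{\pi/512}-CM^{-1/3}\big).$$
Let $M\to\infty$. ∎

> Above error $1/n$, the optimal length depends on the reward only through the mean number of fixed points. Below it, the second moment enters as well. No further property of the reward affects the leading term.

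The second term arises because shifts cannot move mass between orbits of $\rho$. The remaining imbalance between orbits has to be corrected by swaps.

### 3.5 Removing the Shift

**Proposition 3.8.** Let $g(k)\propto\theta^k$ with $a=\theta-1\ge0$, and allow only swaps. For every $n$, the optimal expected length of an exact sampler is
$$L_n^{\rm swap}=1+\frac{\sum_{k=0}^n\frac{a^k}{k!}\,\ell_{\min(k,n-1)}}{\sum_{k=0}^n\frac{a^k}{k!}},\qquad\ell_k=\frac{k(2n+k+1)}{12}.$$
In particular, $L_n^{\rm swap}=1+a(n+1)/6+a^2/12+o(1)$.

The proof, in Appendix A.6, constructs a flow in which every move removes an inversion. For $\theta>1$, adding the shift thus lowers the optimum from order $n$ to order $\sqrt n$.

## 4 Consequences for the Benchmark

### 4.1 Reference Values

For $\theta=e^{1/2}$, the two theorems give the following values.

| Error | Leading term of $L_n(\varepsilon)$ |
|---|---|
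| $n^{-1/2}\ll\varepsilon\ll1$ | $a^2/(2\pi\varepsilon)\approx0.0670/\varepsilon$ |
| $n^{-1}\ll\varepsilon\ll n^{-1/2}$ | $a\sqrt{\pi n/8}\approx0.4065\sqrt n$ |
| $\varepsilon\ll n^{-1}$ | $(a+a^2/8)\sqrt{\pi n/8}\approx0.4395\sqrt n$ |

These are asymptotic statements. At the sizes used in experiments, Proposition 3.8 supplies the rigorous bound $L_n(0)\le L_n^{\rm swap}$.

| | $n=4$ | $n=8$ | $n=20$ |
|---|---|---|---|
| $L_n^{\rm swap}$ | 1.567 | 2.008 | 3.306 |
| Morozov et al. (2025), Table 1, $\lambda=10^{-5}$ | – | 4.31, 4.36 | 7.55, 7.31 |

The most accurate models in that table therefore have more than twice the optimal length.

Maksimov et al. (2026) report optimal numbers of moves of $0.567$ and $1.008$ for $n=4$ and $n=8$. Both agree with $L_n^{\rm swap}-1$ in every digit, which suggests that they refer to the graph without the shift. On that graph, the value for $n=20$ is $2.306$.

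### 4.2 Evaluation Metrics

The benchmark evaluates samples through the distribution of $N_0$ and through the mean reward, which that distribution determines.

**Proposition 4.1.** For every $n$ there is a forward policy with $s_1\sim u$ and $\mathbb E[n_\tau]\le C$ under which $N_0(s_{n_\tau})$ has exactly its target law.

The proof is in Appendix A.7. These policies have zero population error in both metrics. Yet if $a\neq0$, Theorem 3.6 shows that their total variation error stays bounded away from zero as $n\to\infty$. The two metrics therefore cannot certify a sampler on this benchmark.

## 5 Conclusion

We determined the leading term of the optimal trajectory length on the permutation benchmark, on both sides of a transition at error $1/n$. The lower bounds apply to every loss, regularizer and architecture.

The upper bounds in Theorems 3.6 and 3.7 come from duality, so they do not provide an efficiently computable optimal policy. Finding one is a natural next step. We also leave open the window $\varepsilon\asymp1/n$, the case of fixed $\varepsilon$, and the order of the approximate optimum when $a=0$.

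## A Proofs

### A.1 Proof of Proposition 3.2

Let $\mathrm{dist}$ be the directed graph distance, and let $\mathrm{OT}(u,\nu)$ be the optimal transport cost for it. Every trajectory satisfies $n_\tau\ge1+\mathrm{dist}(s_1,s_{n_\tau})$. So any sampler with output law $\nu$, Markovian or not, has $\mathbb E[n_\tau]\ge1+\mathrm{OT}(u,\nu)$.

Conversely, route an optimal coupling along shortest paths. This gives a nonnegative flow from $u$ to $\nu$. Mix it, with weight $\delta$, with any flow from $u$ to $\mu$, and add $\delta$ to every move. The last step preserves balance, since in-degrees equal out-degrees. The result is a positive flow whose output law is no farther from $\mu$ than $\nu$ is. By (1), its expected length tends to $1+\mathrm{OT}(u,\nu)$ as $\delta\to0$. Hence
$$L_n(\varepsilon)-1=\min\{\mathrm{OT}(u,\nu):\mathrm{TV}(\nu,\mu)\le\varepsilon\}.$$
For such a $\nu$ and any $f\in\mathrm{Lip}_T$, we have $\mathbb E_\mu f-\mathbb Ef\le\mathrm{OT}(u,\nu)+\varepsilon T$. This proves "$\ge$".

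For "$\le$", minimize $\int\mathrm{dist}\,d\gamma$ over pairs $\gamma,\gamma'\ge0$ such that $\gamma+\gamma'$ couples $u$ with $\mu$ and $\gamma'$ has mass at most $\varepsilon$. Moving the mass of $\gamma$ and leaving that of $\gamma'$ in place gives an admissible $\nu$. So this minimum is at least $L_n(\varepsilon)-1$.

Dualize the mass constraint with a multiplier $T$. The minimum becomes the supremum over $T\geq 0$ of the transport cost for $\min(\mathrm{dist},T)$, minus $\varepsilon T$. This cost function satisfies the triangle inequality, so by Kantorovich duality the transport cost equals $V_n(T)$. ∎

### A.2 Facts About Uniform Permutations

**Concentration.** Let $Y=\sum_pa_{p,\sigma(p)}$ with all entries in $[0,1]$. Chatterjee (2007, Proposition 1.1) proves
$$\mathbb P(|Y-\mathbb EY|\ge t)\le2\exp\Big(-\frac{t^2}{4\mathbb EY+2t}\Big).\tag{5}$$
Hence $\|Y-\mathbb EY\|_q\le C_q\sqrt{1+\mathbb EY}$. In particular,
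$$\|H(x+j)-H(x)\|_4\le C\sqrt j\qquad(0\le j\le n).\tag{6}$$
By Kolmogorov's criterion, for $1\le m\le T\le n$,
$$\Big\|\max_{0\le j,k\le T,\ |j-k|\le m}|H(j)-H(k)|\Big\|_4\le C\sqrt T\,(m/T)^{1/8}.\tag{7}$$

**Gaussian limit.** Suppose an array has zero row and column sums, and $\sum_pa_{p,\sigma(p)}$ has variance $1$. Bolthausen (1984) bounds the Kolmogorov distance of this sum from the standard normal law by $Cn^{-1}\sum_{p,v}|a_{p,v}|^3$.

For a function $c$ on $\mathbb Z_n$ with mean $\bar c$, the array $c(v-p)-\bar c$ has zero row and column sums, and
$$\operatorname{Var}\sum_pc(d_p)=\frac n{n-1}\sum_x(c(x)-\bar c)^2.$$
So $\sum_pc(d_p)$ is asymptotically normal whenever $c$ is uniformly bounded and this variance diverges.

Let $T\to\infty$ with $T\le n$ and $T/n\to\beta\in[0,1]$. The Cramér–Wold device and (7) show that the linear interpolation of $(H(Ts)-H(0))/\sqrt T$ converges in $C[0,1]$. The limit is a centered Gaussian process with covariance $\min(s,s')-\beta ss'$. For $T=n$ it is a Brownian bridge.

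The limit has exchangeable increments on every regular grid. For partial sums $S_j$ of integrable exchangeable variables, the identity of Kac (1954) states that
$$\mathbb E\max(0,S_1,\dots,S_k)=\sum_{j\le k}\mathbb E[S_j^+]/j.$$
Refining the grid shows that the limit has expected maximum $(2\pi)^{-1/2}\int_0^1\sqrt{(1-\beta s)/s}\,ds$. Uniform integrability follows from (7). Passing to subsequences in $T/n$, we obtain
$$\mathbb E\max_{0\le j\le T}\varsigma\,(H(j)-H(0))=(1+o(1))\Psi_n(T)\tag{8}$$
for either sign $\varsigma$, uniformly in $n\ge T$.

**Planting entries.** Prescribe $k$ distinct values at $k$ distinct positions. Starting from a uniform permutation, put them in place one at a time, with at most one transposition each. The result is uniform among permutations with those entries. Each transposition takes fewer than $2n$ adjacent swaps. Thus any $f$ as in Lemma 3.3 satisfies
$$\big|\mathbb E[f\mid k\text{ prescribed entries}]\big|\le2nk,\qquad\sum_{i\in\mathbb Z_n}\|\nabla_if\|_\infty\le3n.\tag{9}$$

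**Symmetry.** Conjugating $\sigma$ by a rotation preserves $u$ and all the counts $N_x$, and it cyclically relabels the positions. Therefore the joint law of $(H,x_i,y_i)$ does not depend on $i$.

### A.3 Proof of Lemma 3.3

We spread the reward over nearby displacements by the heat equation. Throughout, $|z|\le K$, and constants may depend on $K$.

**The heat kernel.** Let $w=w_t$ be the probability vector on $\mathbb Z_n$ that solves
$$\partial_tw(x)=w(x+1)-2w(x)+w(x-1),\qquad w_0=\delta_0.$$
Write $w'(x)=w(x)-w(x-1)$, $\omega=\max_xw(x)$ and $\gamma=\sum_x|w'(x)|$. Then
$$\omega,\gamma\le\frac C{\sqrt{1+t}}\ \ (t\le n^2),\qquad\omega\le\frac Cn,\ \ \gamma\le\frac Cne^{-t/n^2}\ \ (t\ge n^2).\tag{10}$$
Indeed, $w$ is the periodization of the heat kernel on $\mathbb Z$, which is unimodal with maximum $O((1+t)^{-1/2})$. This gives the first bound on $\gamma$. The second follows from the Fourier bound
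$$\gamma\le\sum_{q=1}^{n-1}2\sin(\pi q/n)\,e^{-4t\sin^2(\pi q/n)}.$$
Finally, $\omega\le1/n+\gamma$.

**The smoothed reward.** Define
$$\Lambda_t(z)=e^{-z}\prod_p(1+zw(d_p)),\qquad Y=\sum_pw(d_p),\qquad\Xi=\big(\omega+(Y-1)^2\big)e^{(K+1)Y}.$$
Then $\Lambda_0(z)=\sum_k\varphi_kz^k$, whereas $\Lambda_\infty$ does not depend on $\sigma$.

We have $\mathbb EY=1$. Applying (5) to $Y/\omega$ gives $\|Y-1\|_q\le C_q\sqrt\omega$. Since $Y=\sum_xw(x)N_x$, Jensen's inequality gives $\mathbb Ee^{cY}\le\mathbb Ee^{cN_0}\le\exp(e^c)$. Hölder's inequality then yields $\|\Xi\|_2\le C\omega$.

Let $Q$ be $\Lambda_t$ with at most two of the factors $1+zw(d_p)$ deleted. Comparing each factor with $e^{zw(d_p)}$ gives $|Q-e^{z(Y-1)}|\le C\omega(1+Y)e^{KY}$. Consequently,
$$Q=1+z(Y-1)+O(\Xi),\qquad\omega|Q|\le C\Xi.\tag{11}$$

**An exact evolution equation.** Let $Q_i$ omit the factors at positions $i$ and $i+1$. The swap at $i$ changes only these two factors, so
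$$\nabla_i\Lambda_t=Q_i\Big[z\big(w'(y_i)-w'(x_i)\big)+z^2\big(w(x_i)w'(y_i)-w'(x_i)w(y_i)\big)\Big].\tag{12}$$
Now differentiate $\Lambda_t$, using $\partial_tw(d_p)=w'(d_p+1)-w'(d_p)$. Assign the first term to $i=p-1$ and the second to $i=p$. This gives
$$\partial_t\Lambda_t=\sum_izQ_i\Big[w'(y_i)\big(1+zw(x_i)\big)-w'(x_i)\big(1+zw(y_i-1)\big)\Big].$$
Comparing with (12),
$$\partial_t\Lambda_t=\sum_i\nabla_i\Lambda_t+z^2\sum_iw'(x_i)w'(y_i)Q_i.\tag{13}$$
We multiply by $f$ and estimate the expectations of the two sums.

**The first sum.** Since swaps are involutions preserving $u$,
$$\mathbb E[f\nabla_i\Lambda_t]=-\tfrac12\mathbb E[\nabla_if\,\nabla_i\Lambda_t].$$
Put $\delta_i=|w'(x_i)|+|w'(y_i)|$. By (11) and (12),
$$\nabla_i\Lambda_t=\big(z+z^2(Y-1)\big)\big(w'(y_i)-w'(x_i)\big)+O(\Xi\delta_i).$$
Minkowski's inequality gives $\|\sum_i\delta_i\|_2\le2\gamma\|N_0\|_2\le C\gamma$. For any $h\ge0$, symmetry shows that $\mathbb E[h(Y)\delta_i]$ does not depend on $i$. With (9), this yields
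$$\sum_i\mathbb E\big[|\nabla_if|\,h(Y)\delta_i\big]\le3\,\mathbb E\Big[h(Y)\sum_i\delta_i\Big]\le C\gamma\|h(Y)\|_2.$$
Apply this with $h(Y)=1$, $|Y-1|$ and $\Xi$. The first sum contributes $\alpha_tz+\beta_tz^2+O(\gamma\omega)$, where $\alpha_t$ and $\beta_t$ do not depend on $z$, $|\alpha_t|\le C\gamma$ and $|\beta_t|\le C\gamma\sqrt\omega$.

**The second sum.** Expand $Q_i=e^{-z}\sum_Iz^{|I|}\prod_{p\in I}w(d_p)$ over subsets $I$ of the other $n-2$ positions. If $|I|=j$, the product $w'(x_i)w'(y_i)\prod_{p\in I}w(d_p)$ depends on $j+2$ entries of $\sigma$. Its absolute values sum to at most $\gamma^2$ over all assignments of those entries. Each assignment has probability $(n-j-2)!/n!\le(e/n)^{j+2}$. By (9),
$$\big|\mathbb E[fw'(x_i)w'(y_i)Q_i]\big|\le e^K\sum_{j\ge0}\frac{(nK)^j}{j!}\Big(\frac en\Big)^{j+2}2n(j+2)\gamma^2\le\frac{C\gamma^2}n.$$

**Conclusion.** We have shown that
$$\partial_t\mathbb E[f\Lambda_t(z)]=\alpha_tz+\beta_tz^2+O(\gamma\omega+\gamma^2).\tag{14}$$
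Integrate over $[0,\infty)$, using (10) and $\mathbb E[f\Lambda_\infty]=0$. This gives
$$\mathbb E[f\Lambda_0(z)]=\alpha z+\beta z^2+O(\log n),\qquad|\beta|\le C\sqrt n.$$
Cauchy's estimate on $|z|=K$ proves the second assertion of the lemma. It also proves the first when $1+\|f\|_2\ge n^{3/2}$.

Otherwise, integrate (14) only up to $t=(1+\|f\|_2)^{4/3}\le n^2$. By (11),
$$\mathbb E[f\Lambda_t(z)]=z\,\mathbb E[fY]+O(\|f\|_2\,\omega).$$
Thus $\mathbb E[f\Lambda_0(z)]$ differs from a linear function of $z$ by
$$O\big(t^{1/4}+\|f\|_2t^{-1/2}\big)=O\big((1+\|f\|_2)^{1/3}\big).$$
Apply Cauchy's estimate again. ∎

### A.4 Proof of Lemma 3.4

Let $\varphi=\varsigma\varphi_1$, and define
$$G_j=\sum_{k=1}^j\varphi\circ\rho^k=\varsigma\,(H(j+1)-H(1)),\qquad J_m=\max_{0\le j\le m}G_j.$$
By (8) and shift invariance, $\mathbb EJ_T=(1+o(1))\Psi_n(T)$.

**Part 1.** We use the recursion from Garsia's (1965) proof of the maximal ergodic theorem:
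$$J_m\circ\rho^{-1}=(\varphi+J_{m-1})^+,\qquad\text{so}\qquad\varphi\le J_m\circ\rho^{-1}-J_{m-1}.$$
We may assume $0\le f\le T$. For $v\in(0,1)$, let $\Omega_k=\{f>k-v\}$. If $\rho\sigma\in\Omega_k$, then $\sigma\in\Omega_{k-1}$. Hence, for $1\le k\le T$,
$$\mathbb E[\varphi\mathbf 1_{\Omega_k}]\le\mathbb E[J_{T-k+1}\mathbf 1_{\Omega_{k-1}}]-\mathbb E[J_{T-k}\mathbf 1_{\Omega_k}].$$
The right-hand sides telescope to $\mathbb EJ_T$. Since $f=\int_0^1\sum_{k=1}^T\mathbf 1_{\Omega_k}\,dv$, we get $\mathbb E[f\varphi]\le\mathbb EJ_T$.

This argument uses only the range of $f$ and the inequality $f\circ\rho\le f+1$. For $f\in\mathrm{Lip}_\infty$, subtract from $f$ its minimum on each orbit of $\rho$. This preserves that inequality and $\mathbb E[f\varphi]$, and it puts $f$ in $[0,n]$.

**Part 2.** We smooth the location of the maximum of $G$. Let $\ell=\ell(\sigma)$ solve $\sum_{j=0}^T(G_j-\ell)^+=T^{5/4}$, and set
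$$q_j=T^{-5/4}(G_j-\ell)^+,\qquad\bar q_k=\sum_{j=k}^Tq_j,\qquad f=\sum_{k=1}^T\bar q_k\circ\rho^{-k}.$$
The $q_j$ form a probability vector, so $0\le f\le T$. Since $\bar q_{k+1}\le\bar q_k$, we have $f\circ\rho\le\bar q_1+f\le1+f$.

The vector $q$ is unchanged when a constant is added to all the $G_j$. Raising one $G_j$ by $1$ increases $q_j$ by at most $T^{-5/4}$ and increases no other weight. So it changes each $\bar q_k$ by at most $T^{-5/4}$.

By (2), a swap changes $(G_0,\dots,G_T)$ by a common constant and by $\pm1$ in at most three coordinates. The third coordinate can occur only when $T=n$. The same holds for every shifted copy of this vector. Hence $|\nabla_if|\le3T^{-1/4}$, and $f\in\mathrm{Lip}_T$ for large $T$.

Finally,
$$\mathbb E[f\varphi]=\sum_{k=1}^T\mathbb E[\bar q_k\cdot\varphi\circ\rho^k]=\mathbb E\sum_jq_jG_j\ge\mathbb E\ell.$$
Consider $m=\lceil T^{7/8}\rceil$ consecutive indices that contain a maximizer of $G$. The equation defining $\ell$ gives
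$$J_T-\ell\le\frac{T^{5/4}}m+\max_{|j-k|\le m}|G_j-G_k|.$$
By (7), the right-hand side has expectation $o(\sqrt T)$. ∎

### A.5 Proof of Lemma 3.5

Write $\bar f=n^{-1}\sum_{k\in\mathbb Z_n}f\circ\rho^k$, and put $\xi_i=H(x_i)-H(y_i)+1$. By (2), $\xi_i(\sigma^i)=-\xi_i(\sigma)$. Also,
$$\sum_i\xi_i=n-\sum_xN_x(N_x-1)=-2n\bar\varphi_2.$$
These two facts give, for every $f$,
$$\mathbb E[\bar f\varphi_2]=\mathbb E[f\bar\varphi_2]=\frac1{2n}\sum_{i\in\mathbb Z_n}\mathbb E[\xi_i^+\nabla_if].\tag{15}$$

Let $y$ be uniform on $\mathbb Z_n$ and independent of $\sigma$. Normalize $H(0)=0$. Then
$$n^{-1/2}\big(H(x_i),H(y_i),H(y)\big)\Rightarrow(B_1,B_2,B_3),\tag{16}$$
with bounded fourth moments, where the $B_j$ are the values of one Brownian bridge at three independent uniform times. To see this, first choose $(x_i,y_i)$ as a uniform pair of distinct points. Then plant the two corresponding entries in an independent uniform permutation. Planting changes each height by at most $4$, so Appendix A.2 applies.

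In particular,
$$\frac{\mathbb E\xi_i^+}{\sqrt n}\to\mathbb E(B_1-B_2)^+=\frac1{\sqrt{2\pi}}\int_0^1\sqrt{s(1-s)}\,ds=\sqrt{\frac\pi{128}}.\tag{17}$$

**Part 1.** Let $f\in\mathrm{Lip}_\infty$. Then $|f-\bar f|\le n$, and $|\nabla_i\bar f|\le3$ by (9). Lemma 3.3 applied to $(f-\bar f)/4$ gives $\mathbb E[(f-\bar f)\varphi_2]=O(n^{1/3})$.

By (17), the terms with $i\ne0$ in (15) total at most $(1+o(1))\sqrt{\pi n/512}$ in absolute value.

For $i=0$, note that $f\circ\rho-f$ has mean zero and is at most $1$, so $\mathbb E|f\circ\rho-f|\le2$. The identity $\rho(\sigma^0)=(\rho\sigma)^1$ then gives $\mathbb E|\nabla_0f|\le5$. Since $|\xi_0|\le n+1$, this term is $O(1)$.

**Part 2.** Consider the shift-invariant function
$$\Gamma=\frac1{2n}\sum_{x,y}|H(x)-H(y)|.$$
It satisfies $|\nabla_i\Gamma|\le2$ and, by (6), $\|\Gamma\|_4\le Cn^{3/2}$. We show that $\Gamma$ attains the required constant. We then replace it by a function whose Lipschitz constant is $1$ instead of $2$.

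*Step 1: the value of $\Gamma$.* For an antisymmetric function $s:\mathbb Z_n^2\to[-1,1]$, let
$$r_s(x)=\frac1n\sum_ys(x,y),\qquad\Gamma_s=\sum_xr_s(x)H(x)=\frac1{2n}\sum_{x,y}s(x,y)\big(H(x)-H(y)\big).$$
Then $\Gamma_s\le\Gamma$. Equality holds at $\sigma$ for $s_\sigma(x,y)=\operatorname{sign}(H(x)-H(y))$. By (2), it follows that
$$\nabla_i\Gamma(\sigma)\ge r_{s_\sigma}(x_i)-r_{s_\sigma}(y_i).$$
Put $s_{jk}=\operatorname{sign}(B_j-B_k)$. The $B_j$ are almost surely distinct, so (15) and (16) give
$$\liminf_n\frac{\mathbb E[\Gamma\varphi_2]}{\sqrt n}\ge\frac12\mathbb E\big[(s_{13}-s_{23})(B_1-B_2)^+\big].$$
By exchangeability, the last expectation equals
$$\mathbb E[s_{13}(B_1-B_2)]=\mathbb E[s_{13}B_1]=\mathbb E(B_1-B_3)^+.$$
Therefore
$$\mathbb E[\Gamma\varphi_2]\ge(1-o(1))\sqrt{\pi n/512}.\tag{18}$$

*Step 2: typical permutations.* Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x/n)$ and $m=\lfloor\log n\rfloor$. Let
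$$\kappa(x)=\frac1{nm}\Big|\sum_{j=0}^{m-1}\mathrm e(jx)\Big|^2,\qquad W(j,k)=\sum_p\mathrm e(jd_p+kp).$$
The Fejér kernel $\kappa$ is a symmetric probability vector, and $\kappa(x)\le\min\{m/n,\ n/(4mx^2)\}$ for $|x|\le n/2$.

Let $\mathcal U$ be the set of permutations satisfying
$$|W(j,k)|\le n^{3/5}\ \text{ for all }(j,k)\in\mathbb Z_n^2\setminus\{0\},\qquad\sum_x|H(x)-(\kappa*H)(x)|\le n^{3/2}m^{-1/4}.$$
This set is shift-invariant, and $u(\mathcal U)\to1$. For the first condition, each $W(j,k)$ has mean zero, so we can apply (5) to its rescaled real and imaginary parts and take a union bound. For the second, (6) bounds the expected sum by
$$Cn\sum_x\kappa(x)\sqrt{|x|}\le Cn^{3/2}m^{-1/2},$$
and Markov's inequality applies.

*Step 3: $\Gamma$ is almost $1$-Lipschitz on $\mathcal U$.* Let $D$ be the distance generated by all $n$ swaps, including the wrap-around swap. We claim that, uniformly for fixed $M$,
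$$\Gamma(\sigma)\le\Gamma(\sigma')+D(\sigma,\sigma')+o(n^{3/2})\quad\text{if }\sigma,\sigma'\in\mathcal U\text{ and }D(\sigma,\sigma')\le Mn^{3/2}.\tag{19}$$

Fix such a pair, and let $s=(\kappa\otimes\kappa)*s_\sigma$. This function is antisymmetric and bounded by $1$. It is a combination of the characters $\mathrm e(jx+j'y)$ with $|j|,|j'|<m$, with coefficients $\hat s(j,j')$ of modulus at most $1$. Since $r_s=\kappa*r_{s_\sigma}$,
$$\Gamma_s(\sigma)\ge\Gamma(\sigma)-n^{3/2}m^{-1/4}.\tag{20}$$

We correct $\Gamma_s$ by a term that detects when two entries cross. Let $\psi(0)=0$ and $\psi(x)=\frac12-\frac xn$ for $0<x<n$. This function is odd on $\mathbb Z_n$. In the expansion $\psi(x)=\sum_k\hat\psi(k)\mathrm e(kx)$, we have $\hat\psi(0)=0$ and $|\hat\psi(k)|\le1/|k|$ for $0<|k|\le n/2$. Define
$$U=\frac12\sum_{p,q}s(d_p,d_q)\psi(q-p)=\frac12\sum_{j,j',k}\hat s(j,j')\hat\psi(k)W(j,-k)W(j',k).$$
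On $\mathcal U$, we have $|U|\le Cm^2n^{6/5}\log n=o(n^{3/2})$.

Follow a shortest swap path from $\sigma$ to $\sigma'$. One swap changes $W(j,k)$ by at most $4\pi(|j|+|k|)/n$. So along the whole path,
$$|W(j,k)|\le C_Mn^{3/4}\qquad\text{for }|j|<m,\ |k|\le n^{1/4},\ (j,k)\ne0.$$
For larger $k$, we use Cauchy–Schwarz and Parseval's identity $\sum_k|W(j,k)|^2=n^2$. At every permutation on the path, for all $|j|<m$ and all $p,x$, we obtain
$$\Big|\sum_q\mathrm e(jd_q)\psi(q-p)\Big|\le C_Mn^{7/8},\qquad\frac1n\sum_qs(x,d_q)=r_s(x)+o(1).\tag{21}$$

We compute $\nabla_iU$ in two stages.

First exchange the positions of the two entries, keeping their displacements frozen. The value of $\psi$ between them changes from $\frac12-\frac1n$ to its negative. Its values between either of them and any other entry change by $\pm\frac1n$. The total change is exactly
$$-s(d_i,d_{i+1})+\frac1n\sum_q\big(s(d_i,d_q)-s(d_{i+1},d_q)\big).$$

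Then update the two displacements. The Fourier coefficients of $s(x\pm1,\cdot)-s(x,\cdot)$ have absolute sum $O(m^3/n)$. The partial updates alter the first sum in (21) by only $O(1)$. So this stage contributes $O(m^3n^{-1/8})=o(1)$.

We also have $\nabla_i\Gamma_s=r_s(x_i)-r_s(y_i)=r_s(d_i)-r_s(d_{i+1})+o(1)$. Combining these expressions with (21) gives
$$\nabla_i(\Gamma_s-U)=s(d_i,d_{i+1})+o(1).$$
Summing along the path, and using the bound on $U$ at both ends, we get
$$\Gamma_s(\sigma)\le\Gamma_s(\sigma')+D(\sigma,\sigma')+o(n^{3/2}).$$
Together with (20) and $\Gamma_s\le\Gamma$, this proves (19).

*Step 4: extension.* Use a truncated McShane extension:
$$f(\sigma)=\min\Big\{Mn^{3/2},\ \min_{\sigma'\in\mathcal U}\big(\Gamma(\sigma')+D(\sigma,\sigma')\big)\Big\}.$$
This function is shift-invariant and belongs to $\mathrm{Lip}_{Mn^{3/2}}$. By (19), it equals $\min(\Gamma,Mn^{3/2})+o(n^{3/2})$ on $\mathcal U$. Since $u(\mathcal U)\to1$ and $(\Gamma-Mn^{3/2})^+\le\Gamma^2/(Mn^{3/2})$,
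$$\|f-\Gamma\|_2\le\big(C/M+o(1)\big)n^{3/2}.$$
Apply Lemma 3.3 to the centered version of $(f-\Gamma)/3$. It gives
$$|\mathbb E[(f-\Gamma)\varphi_2]|\le\big(CM^{-1/3}+o(1)\big)\sqrt n.$$
Now (18) completes the proof. ∎

### A.6 Proof of Proposition 3.8

Let $\mu_k$ be the law obtained by fixing a uniform $k$-element set $I$ pointwise and permuting its complement uniformly. Then $\mu_0=u$ and $\mu_{n-1}=\mu_n$. Expanding $\theta^{N_0}=(1+a)^{N_0}$ shows that $\mu$ is the mixture of $\mu_0,\dots,\mu_n$ with weights proportional to $a^k/k!$.

We construct a flow from $\mu_k$ to $\mu_{k+1}$ for $k\le n-2$. Fix $I$, let $m=n-k$, and list the complement of $I$ as $p_1<\dots<p_m$. For $\sigma$ fixing $I$ and $1\le j<m$, set
$$\zeta_j=\mathbf 1\{\sigma(p_j)>p_j\}-\mathbf 1\{\sigma(p_{j+1})>p_j\}.$$
Exchanging the entries at $p_j$ and $p_{j+1}$ reverses the sign of $\zeta_j$. Moreover, $\sigma(p_{j+1})>p_j$ is equivalent to $\sigma(p_{j+1})\ge p_{j+1}$. It follows that $\sum_j\zeta_j=1-N'$, where $N'$ counts the fixed points outside $I$.

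Whenever $\zeta_j=1$, send flow $1/m!$ across this exchange. The net outflow at $\sigma$ is $(1-N')/m!$. So the flow carries the uniform law to $N'/m!$, which is the law obtained by planting one more uniformly chosen fixed point. Averaging over $I$ gives a flow from $\mu_k$ to $\mu_{k+1}$.

If $\zeta_j=1$, then $\sigma(p_j)\ge p_{j+1}$ and $\sigma(p_{j+1})\le p_j$, and all positions between them are fixed. The exchange can therefore be performed by $2(p_{j+1}-p_j)-1$ adjacent swaps, each of which removes an inversion.

Given $I$, the probability that $\zeta_j=1$ is $j(m-j)/(m(m-1))$. Each gap $p_{j+1}-p_j$ has mean $(n+1)/(m+1)$. The total flow on moves is thus
$$\frac{m+1}6\Big(\frac{2(n+1)}{m+1}-1\Big)=\frac{n+k+1}6=\ell_{k+1}-\ell_k.$$

Adding and mixing these flows gives a flow from $u$ to $\mu$ with the stated cost. As in Appendix A.1, it yields policies whose lengths approach the stated value.

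Every move in this flow removes one inversion, so its cost equals $\mathbb E[\mathrm{inv}]-\mathbb E_\mu[\mathrm{inv}]$. No sampler can use fewer moves on average, because a swap removes at most one inversion. The asymptotic formula follows from the first two Poisson moments. ∎

### A.7 Proof of Proposition 4.1

Draw $\sigma\sim u$, and independently draw $k$ from the law of $N_0$ under $\mu$. Note that $k\ne n-1$. We edit $\sigma$ until it has exactly $k$ fixed points.

Select the $k$ entries with smallest $|\sigma(p)-p|$, where the difference is taken in the integers. Let $R$ be the largest of these distances, with $R=0$ if $k=0$. For $2k\le r<n$, the number of entries at distance at most $r$ has mean at least $r$. So (5) gives $\mathbb P(R>r\mid k)\le2e^{-r/20}$, and hence $\mathbb E[R\mid k]\le2k+C$.

Put the selected entries in their own positions, using one transposition for each. No fixed point is destroyed, and the sum of the distances of the selected entries never increases. This takes at most $2k^2R$ adjacent swaps. Afterwards, the number of fixed points lies between $k$ and $N_0(\sigma)+2k$.

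Now remove the excess. If the current permutation is not the identity, some fixed position is adjacent to a non-fixed one, and swapping them removes exactly one fixed point. If it is the identity and $k\le n-2$, any swap removes two.

The total number of moves is at most $2k^2R+N_0(\sigma)+2k$. Its expectation is bounded, because $\mu(N_0=k)\le CA^k/k!$.

Finally, the construction in Appendix A.1 turns this coupling into a positive forward policy of bounded expected length. Mixing with a flow to $\mu$ leaves the law of $N_0$ unchanged. ∎
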